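# Maximum Probabilistic All-or-Nothing Paths in Networks with Cycles and Unreliable Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

An all-or-nothing path earns the sum of its edge profits if none of its edges fails, and nothing otherwise. With independent failures and nonnegative profits, maximizing the expected profit of a simple $s$–$t$ path admits a fully polynomial-time approximation scheme (FPTAS) in acyclic digraphs. In graphs with cycles the problem contains the longest path problem. We show that in undirected graphs this obstacle is caused only by nearly perfect edges. If every edge fails with probability at least $\delta$, then a $(1-\epsilon)$-approximate path can be found deterministically in time $2^{O(1/\delta)}$ times a polynomial in the input size and $1/\epsilon$. Under the Exponential Time Hypothesis the order of this exponent is optimal, and $\delta$ of order $1/\log n$ is the threshold for an FPTAS on $n$ vertices. If the bound $\delta$ is assumed only for edges with positive profit, we obtain a randomized scheme with the factor $(2/\delta)^{O(1/\delta)}$. In directed graphs no approximation is possible unless $\mathcal P=\mathcal{NP}$, even when all probabilities equal $1/2$. There we obtain a scheme with the factor $(2\rho)^{O(1/\delta)}$, provided that within each strong component the arcs fail with probability at least $\delta$ and their profits differ by a factor of at most $\rho$.

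**Keywords:** networks, reliability, dynamic programming, FPTAS, parameterized complexity

## 1 Introduction

Objectives that combine an additive cost or profit with a product of survival probabilities arise in network reliability (Ahuja, 1988; Katoh, 1992) and in failure-aware kidney exchange (Dickerson et al., 2019). Goldberg and Rudolf (2019) considered choosing a set of items whose total profit is collected only if all of them succeed. Goldberg and Poss (2020) required the set to form a network path, with applications to series-system design and subcontracting. For directed acyclic graphs (DAGs) they proved $\mathcal{NP}$-hardness and gave pseudopolynomial dynamic programs (DPs) and an FPTAS. For other graphs they observed that setting every probability to one yields the longest path problem.

Communication, transport and distribution networks have cycles, and their links can usually be used in either direction. Their links are also imperfect, whereas the hardness argument uses a network in which nothing fails. This leaves open whether the problem is tractable in networks with cycles when failures do occur.

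The standard techniques do not answer this question. Schemes that approximate the whole Pareto set of profit and reliability (Papadimitriou and Yannakakis, 2000) do not apply, because that set contains a path of maximum profit whatever the probabilities are. Color coding (Alon et al., 1995) handles paths with few edges, but an optimal path may have $\Omega(n)$ edges even if every probability is $1/2$. Indeed, with these probabilities the directed problem cannot be approximated at all unless $\mathcal P=\mathcal{NP}$.

Our results use the parameter $\kappa$, the largest number of vertices on a path that survives with probability at least $1/2$. If every edge fails with probability at least $\delta$, then $\kappa\le 1+1/\delta$. Omitting factors polynomial in the input size and $1/\epsilon$, we obtain the following approximation schemes.

- In undirected graphs with arbitrary nonnegative profits, there is a deterministic scheme with running time $2^{O(\kappa)}$ (Theorem 1).
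- In undirected graphs there is also a randomized scheme with running time $(2\kappa_+)^{O(\kappa_+)}$, where $\kappa_+\le\kappa$ counts only edges of positive profit (Theorem 2). Edges without profit may thus be arbitrarily reliable.
- In digraphs there is a deterministic scheme with running time $(2\rho)^{O(\kappa)}$, where $\kappa$ and the profit ratio $\rho$ are measured within strong components (Theorem 3). DAGs are the case $\kappa=\rho=1$.

Under the Exponential Time Hypothesis (ETH), the first and third exponents are optimal up to a constant factor.

The closest algorithmic work concerns paths that are slightly longer than a shortest path. Blum et al. (2007) used the excess length of a path to obtain constant-factor approximations for orienteering and discounted rewards, where vertices may be revisited. Bezáková et al. (2019) used distance layers to find a simple path with exactly $k$ more edges than a shortest one. An optimal all-or-nothing path, however, can be arbitrarily longer than a shortest path. Our main step is to compute a short list of candidates, one of which is a subpath of an optimal solution and carries a constant fraction of its profit. The rest of that solution is a nearly shortest *pair* of disjoint paths, for which the potentials of a minimum-cost flow can replace the distance layers. The randomized scheme also draws on algebraic methods for paths through specified elements (Björklund et al., 2012; Wahlström, 2013; Fomin et al., 2023).

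Section 2 defines the problem and proves the lower bounds. Section 3 develops a DP for nearly shortest disjoint paths. Section 4 shows how to locate a profitable subpath, which gives exact algorithms for undirected graphs. Section 5 treats digraphs, and Section 6 derives the approximation schemes.

## 2 Problem Definition

Let $G=(V,E)$ be an undirected or directed graph with $n$ vertices, $m$ edges and distinct terminals $s,t$. Parallel edges are allowed. Each edge has an integer profit $c_e\ge0$ and a rational success probability $p_e\in(0,1]$. An edge is *profitable* if $c_e>0$, and its *length* is $\ell_e=-\log p_e\ge0$. Logarithms are to base 2. We write $c(F)$ and $\ell(F)$ for sums over an edge set $F$.

All paths are simple, and $P[u,v]$ is the subpath of $P$ between $u$ and $v$. The problem is to determine

$$z^*=\max\{z(\pi):\pi\text{ is an }s\text{–}t\text{ path}\},\qquad z(\pi)=c(\pi)\prod_{e\in\pi}p_e=c(\pi)\,2^{-\ell(\pi)}.\tag{1}$$

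We assume that an $s$–$t$ path exists. Our algorithms return an arbitrary one if they generate no other, so in their analysis we may assume $z^*>0$. By (1), an optimal path $\pi^*$ and any $s$–$t$ path $\pi$ satisfy

$$c(\pi)\ge2^{-\Delta}c(\pi^*)\quad\Longrightarrow\quad \ell(\pi^*)\le\ell(\pi)+\Delta.\tag{2}$$

We say that $F'$ *dominates* $F$ if $c(F')\ge c(F)$ and $\ell(F')\le\ell(F)$.

**Parameters.** The running times depend on four quantities.

- $\kappa$ is the largest number of vertices on a path of length at most 1. In a digraph, only paths inside a strong component are counted.
- In an undirected graph, $\kappa_+$ is one plus the largest number of profitable edges on a path of length at most 1.
- In a digraph, $\rho\in[1,\infty]$ is the least number such that $c_e\le\rho c_f$ whenever the arcs $e,f$ lie inside the same strong component.
- $N$ is the smaller of the cardinalities of $\{c(F):F\subseteq E\}$ and $\{\ell(F):F\subseteq E\}$.

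Since $p_e\le1-\delta$ implies $\ell_e\ge\delta$, we have $\kappa\le1+1/\delta$ if all edges satisfy this bound, and $\kappa_+\le1+1/\delta$ if the profitable edges do. Any list of edge sets can be reduced to at most $N$ members that together dominate all of it. Note that $N\le c(E)+1$, and that $N\le m+1$ if all probabilities are equal.

Let $D\ge1$ be an integer. For a path $P$, lying inside a strong component in the directed case,

$$\ell(P)\le D\quad\Longrightarrow\quad |V(P)|\le D\kappa.\tag{3}$$

To see this, group the vertices according to whether their distance along $P$ from its start lies in $[0,1],(1,2],\dots,(D-1,D]$. Each nonempty group is a path of length at most 1. In the undirected case, the same grouping shows that $P$ has at most $D\kappa_+$ profitable edges.

We write $\operatorname{poly}(x)$ for a polynomial of absolute constant degree in $x$ and the input size. The lengths that our algorithms compare are integer combinations of 1 and the $\ell_e$ with polynomially bounded coefficients. They can therefore be compared exactly by multiplying rational numbers.

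**Lower bounds.** We use two $\mathcal{NP}$-complete problems: undirected Hamiltonian $s$–$t$ path, and two vertex-disjoint paths with prescribed ends in a digraph (Fortune et al., 1980). Their standard reductions from 3-SAT have linear size. Hence ETH implies that, for some $\gamma_0>0$, neither can be solved in time $O(2^{\gamma_0\nu})$ on graphs with $\nu$ vertices (Impagliazzo et al., 2001). The first proposition concerns undirected graphs.

**Proposition 1.** *Consider problem* (1) *in undirected graphs.*

*(i) It is $\mathcal{NP}$-hard even if $p_e\le1/2$ for all $e$.*

*(ii) Under ETH there is $\gamma>0$ such that no approximation scheme runs in time $2^{\gamma\kappa}\operatorname{poly}(1/\epsilon)$, even with unit profits.*

*(iii) Let $k(n)\ge2$ be an integer computable in time polynomial in $n$, with $k(n)/\log n\to\infty$. Under ETH there is no FPTAS for the instances with unit profits and all $p_e=1-1/k(n)$.*

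*Proof.* For (i), take an instance of the $\mathcal{NP}$-hard all-or-nothing subset problem (Goldberg and Rudolf, 2019), with items $(\bar c_i,\bar p_i)$, $i=1,\dots,j$. Following Goldberg and Poss (2020), we form a chain from $s=0$ to $t=j$. Join $i-1$ to $i$ by two edges with data $(\bar c_i,\bar p_i/2)$ and $(0,1/2)$. Paths correspond to subsets, and all values are multiplied by $2^{-j}$.

For (ii), take a Hamiltonian path instance with $\nu\ge3$ vertices. Use unit profits and the common probability $p=1-1/k$, where $k\ge\nu$. A path with $i$ edges has value $ip^i$. For $2\le i\le\nu-1$,

$$\frac{(i-1)p^{i-1}}{ip^i}\le\frac{\nu-2}{\nu-1}\cdot\frac{\nu}{\nu-1}<1-\frac1{\nu^2}.$$

With $\epsilon=\nu^{-2}$, a scheme therefore returns a Hamiltonian path if there is one. Taking $k=\nu$ and noting that $\kappa\le\nu$ proves (ii).

For (iii), let $n\ge\nu$ be the least integer with $k(n)\ge\nu$. Then $n=2^{o(\nu)}$. Pad the graph to $n$ vertices with isolated vertices and use $k=k(n)$. An FPTAS would decide the instance in time $2^{o(\nu)}$. □

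The next proposition shows that in digraphs the profits must be restricted as well.

**Proposition 2.** *Consider problem* (1) *in digraphs.*

*(i) Deciding whether $z^*>0$ is $\mathcal{NP}$-complete, even if all $p_e=1/2$.*

*(ii) Under ETH there is $\gamma>0$ such that the following holds for every fixed integer $j\ge1$. On instances with positive profits and all $p_e=1-1/(2j)$, no $1/2$-approximation algorithm runs in time $(2\rho)^{\gamma\kappa}\operatorname{poly}(n)$.*

*Proof.* Take a digraph with $\nu$ vertices in which disjoint $s_1$–$t_1$ and $s_2$–$t_2$ paths are sought. Add a path of $j$ new arcs from $t_1$ to $s_2$ through new vertices, and set $s=s_1$ and $t=t_2$. An $s$–$t$ path can use the new arcs if and only if the disjoint paths exist. Giving profit only to the new arcs proves (i).

For (ii), give the old arcs profit 1 and the new arcs profit $R=2^{\lceil\nu/j\rceil+3}$. Let $p=1-1/(2j)$, so that $p^j\ge1/2$. A path through the new arcs has value at least $Rj2^{-(\nu+j)/j}\ge4j$. A path of $i$ old arcs has value $ip^i<1/(1-p)=2j$. Thus a $1/2$-approximation decides the instance. Finally, $\kappa\le3j$ and $\rho\le R$, so $\kappa\log(2\rho)\le3\nu+15j$. □

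## 3 Dynamic Programming

In this section and the next, $G$ is undirected unless stated otherwise. Let $X,Y\subseteq V$ with $|X|=|Y|\le2$. An *$X$–$Y$ linkage* consists of $|X|$ vertex-disjoint paths, each starting in $X$ and ending in $Y$. A path may be a single vertex, and the pairing of $X$ with $Y$ is not prescribed. A list of $X$–$Y$ linkages *covers* a linkage if one of its members dominates it.

The randomized algorithms are applied to *rounded instances*. In these, all lengths are multiples of $1/q$ for an integer $q$, and the input size is measured with $q$, $q\ell_e$ and $c_e$ in unary. In particular, $N$ is polynomial. "With high probability" means that the error probability can be made smaller than any prescribed inverse polynomial.

**Small linkages.** The following lemma collects two known tools in the form that we need. Part (i) is color coding. Part (ii) is essentially due to Fomin et al. (2023). Our proof of it combines the determinant method of Wahlström (2013) and Eiben et al. (2024) with the square-zero substitution of Koutis (2008) and Williams (2009).

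**Lemma 1.** *Let a subgraph $G'$ of $G$, sets $X,Y$ and an integer $k$ be given.*

*(i) A list covering all $X$–$Y$ linkages of $G'$ with at most $k$ vertices can be computed in time $2^{O(k)}\operatorname{poly}(N)$. This also holds in digraphs.*

*(ii) In a rounded instance, a list covering all $X$–$Y$ linkages of $G'$ with at most $k$ profitable edges can be computed with high probability in time $2^{O(k)}\operatorname{poly}(n)$.*

*Proof.* For (i), construct a *$k$-perfect family*: a set of $2^{O(k)}\log n$ vertex colorings with $k$ colors, such that every set of at most $k$ vertices is colored injectively by one of them. This takes time $2^{O(k)}\operatorname{poly}(n)$ (Alon et al., 1995). For each coloring, pair of ends and set of colors, compute the nondominated paths that use each of these colors once, by appending one edge at a time. If $|X|=2$, combine pairs of paths with disjoint color sets.

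For (ii), work in characteristic two. Let $M$ be the symmetric matrix indexed by $V(G')$ with unit diagonal, in which $M_{uv}$ is the sum of variables $x_e$ over the edges joining $u$ and $v$. Delete the rows of $Y$ and the columns of $X$. A term of the resulting determinant consists of an $X$–$Y$ linkage $Q$ and a permutation of the remaining vertices. A permutation that is not an involution cancels with its inverse. The determinant is therefore

$$\sum_Q\ \sum_{\mu}\ \prod_{e\in Q}x_e\prod_{e\in\mu}x_e^2,$$

where $\mu$ ranges over the matchings of $G'-V(Q)$.

Introduce indeterminates $T,Z,\alpha_e,\alpha_{e,i}$ and commuting elements $\xi_1,\dots,\xi_k$ with $\xi_i^2=0$. Substitute

$$x_e=T^{q\ell_e}\alpha_e\quad\text{if }c_e=0,\qquad x_e=T^{q\ell_e}Z^{c_e}\sum_{i=1}^k\alpha_{e,i}\xi_i\quad\text{if }c_e>0.$$

Now $x_e^2=0$ for every profitable edge. A term survives exactly when $\mu$ has no profitable edge and $Q$ has at most $k$. The terms with $\mu=\emptyset$ do not cancel, since they alone are multilinear in the $\alpha$'s and their monomials determine $Q$. Hence the least exponent of $T$ in the coefficient of $Z^C$ is the minimum of $q\ell(Q)$ over linkages with profit $C$ and at most $k$ profitable edges.

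Choose the $\alpha$'s at random from a sufficiently large field of characteristic two, and evaluate the determinant without division (Berkowitz, 1984). Each ring operation takes time $2^{O(k)}\operatorname{poly}(n)$. The coefficients have degree at most $n$ in the $\alpha$'s, so by the Schwartz–Zippel lemma all the minima are correct with high probability. For each $C$, a minimizer is found by deleting edges one at a time whenever this preserves the minimum. □

The lemma also computes the parameters. Replace all profits by 1, and test for $j=1,2,\dots$, with $k=j+1$ and all pairs of ends, whether a path of length at most 1 has profit at least $j$. The first failure occurs at $j=\kappa$. In digraphs this is done within strong components. Using part (ii), with profit 1 on the profitable edges only, gives $\kappa_+$ for a rounded instance. We therefore treat these parameters as known.

**Nearly shortest linkages.** We now remove the restriction on size. Orient every path of a linkage from $X$ to $Y$, and let $L$ be the minimum length of an $X$–$Y$ linkage in $G'$. The next lemma uses flow potentials, as in Suurballe (1974), to assign heights along which every nearly shortest linkage is nearly monotone.

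**Lemma 2.** *Heights $h_v$, $v\in V(G')$, can be computed in polynomial time so that every $X$–$Y$ linkage $Q$ with $\ell(Q)\le L+\Delta$ has the following properties.*

*(i) The sum of $\max\{0,h_u-h_v\}$ over the edges $(u,v)$ of $Q$ is at most $\Delta$.*

*(ii) Every subpath of $Q$, say from $u$ to $v$, has length at most $h_v-h_u+\Delta$.*

*Proof.* Replace each vertex $v$ by an arc $(v^-,v^+)$ of capacity 1 and cost 0. Replace each edge $e=uv$ by uncapacitated arcs $(u^+,v^-)$ and $(v^+,u^-)$ of cost $\ell_e$. Put a unit supply at $x^-$ for each $x\in X$ and a unit demand at $y^+$ for each $y\in Y$. At most two shortest augmenting paths yield a shortest linkage $Q_0$, which is a minimum-cost flow.

The residual network of $Q_0$ has no negative cycle. Let $d$ denote distances in it from a new root, joined to every node at cost 0. Define

$$h_v=d(v^-),\qquad \theta_v=\max\{0,\,d(v^+)-d(v^-)\}.$$

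Give an edge $e$ traversed from $u$ to $v$ the reduced length $r=\ell_e+\theta_u+h_u-h_v$. This is nonnegative, because $d(v^-)\le d(u^+)+\ell_e$. The residual arcs also show that $\theta_v=0$ off $Q_0$, that $h_v+\theta_v=d(v^+)$ on $Q_0$, and that $r(Q_0)=0$.

Summing along any linkage $Q$ gives

$$r(Q)=\ell(Q)+\theta(V(Q))-\theta(Y)+h(X)-h(Y).$$

Subtract the same identity for $Q_0$. Since $\theta$ is nonnegative and supported on $V(Q_0)$,

$$r(Q)=\ell(Q)-L+\theta(V(Q))-\theta(V(Q_0))\le\Delta.$$

Property (i) follows because each edge has $r\ge\max\{0,h_u-h_v\}$. Property (ii) follows because a subpath $P$ from $u$ to $v$ has $\ell(P)+h_u-h_v\le r(P)\le\Delta$. □

Combining these heights with the shifting technique of Hochbaum and Maass (1985) gives the DP.

**Proposition 3.** *Given $G'$, $X$, $Y$ and an integer $\Delta\ge1$, a list of at most $N$ linkages covering every $X$–$Y$ linkage of length at most $L+\Delta$ can be computed in time $2^{O(\Delta\kappa)}\operatorname{poly}(N)$. In a rounded instance it can be computed with high probability in time $2^{O(\Delta\kappa_+)}\operatorname{poly}(n)$.*

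*Proof.* If there is no linkage, return the empty list. Otherwise fix a linkage $Q$ with $\ell(Q)\le L+\Delta$.

For an offset $\omega$, partition the vertices into *bands* according to which interval $[\omega+2\Delta i,\ \omega+2\Delta(i+1))$, $i\in\mathbb Z$, contains their height. By Lemma 2(i), the offsets in $[0,2\Delta)$ for which some edge of $Q$ descends to a lower band have measure at most $\Delta$. So for some offset no edge descends. Increasing this offset until a lower boundary first meets a height does not change the partition. It is therefore enough to try $\omega=h_v$ for all vertices $v$.

For such an offset, let $V_1,\dots,V_J$ be the nonempty bands in increasing order. Each path of $Q$ meets a band in at most one subpath, which has length at most $3\Delta$ by Lemma 2(ii). By (3), the part of $Q$ in a band has at most $6\Delta\kappa$ vertices and at most $6\Delta\kappa_+$ profitable edges. Apply Lemma 1, with the corresponding value of $k$, to each $G'[V_j]$ and all pairs of terminal sets in $V_j$.

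A state of the DP before band $j$ is a set $F$ of $|X|$ vertices. For each path it records the first vertex in $V_j\cup\dots\cup V_J$, or the last vertex if the path has already ended. The initial state is $X$. A transition through band $j$ chooses:

1. a set $Y_j$ with $Y\cap V_j\subseteq Y_j\subseteq V_j$ and $|Y_j|=|F\cap V_j|$;
2. a listed $(F\cap V_j)$–$Y_j$ linkage of $G'[V_j]$;
3. for each vertex of $Y_j\setminus Y$, an edge to a later band, such that the new ends are distinct and lie outside $F$.

The next state consists of $F\setminus V_j$, $Y\cap V_j$ and the new ends. For each band and state, keep at most $N$ nondominated partial solutions.

The bands are disjoint, so every sequence of transitions that ends in state $Y$ after band $J$ forms an $X$–$Y$ linkage. Conversely, take the states and the edges between bands that $Q$ uses, and in each band choose a listed linkage that dominates the corresponding part of $Q$. This sequence of transitions dominates $Q$. There are polynomially many offsets, bands, states and choices in items 1 and 3, which gives the running times. □

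To *complete* a path $K$ with ends $a\ne b$, delete its internal vertices and apply Proposition 3 with $X=\{s,t\}$ and $Y=\{a,b\}$. Paths $K$ with $s$ or $t$ as an internal vertex are discarded. Each listed linkage forms an $s$–$t$ path together with $K$. Here it is essential that $K$ can be traversed in either direction.

**Corollary 1.** *If $K$ is a subpath of an optimal path $\pi^*$ and $c(K)\ge2^{-\Delta}c(\pi^*)$, then completing $K$ with parameter $\Delta$ produces an optimal path.*

*Proof.* Apply (2) to the path formed by $K$ and a shortest linkage. It shows that the linkage formed by the rest of $\pi^*$ has length at most $L+\Delta$, so it is covered. □

## 4 Locating a Profitable Subpath

Fix an optimal path $\pi^*$, and call a subpath *heavy* if its profit is at least $c(\pi^*)/16$. By Corollary 1 it suffices to find a heavy subpath of an optimal path. The difficulty is that another path with the same ends, profit and length may intersect the rest of $\pi^*$. The following proposition shows that some heavy subpath can be protected against such intersections. A *ball* is a set $\{v:\operatorname{dist}(x,v)\le R\}$, where $x\in V$, $R\ge0$ and distances refer to $\ell$.

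**Proposition 4.** *The path $\pi^*$ has a heavy subpath $K$, with ends $a$ and $b$, for which one of the following holds.*

*(i) $K$ is a single edge.*

*(ii) $\ell(K)\le9$, and there is a set $W\supseteq V(K)$ of at most $26\kappa$ vertices such that every $a$–$b$ path of length at most 9 that avoids $W\setminus V(K)$ also avoids $V(\pi^*)\setminus V(K)$.*

*(iii) $V(K)=V(\pi^*)\cap U$ for a union $U$ of two balls, and $\ell(K)$ exceeds the $a$–$b$ distance in $G[U]$ by at most 4.*

*Proof.* Suppose that no edge of $\pi^*$ is heavy. Then a minimal heavy subpath has profit less than $c(\pi^*)/8$. Cutting off four minimal heavy prefixes in turn, we write

$$\pi^*=S_0S_1S_2S_3S_4$$

with all five parts heavy. Let $A$ be $V(S_0)$ without its last vertex, and let $B$ be $V(S_4)$ without its first vertex. For $w\in V(\pi^*)$, put $\tau(w)=\ell(\pi^*[s,w])$.

We first show that a substantial shortcut of $\pi^*$ must meet both $A$ and $B$. Precisely, if a path $P$ joins $w,w'\in V(\pi^*)$ and avoids at least one of the sets $A$ and $B$, then

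$$\ell(P)\ge|\tau(w)-\tau(w')|-4.\tag{4}$$

We may assume that $w$ precedes $w'$ and, by symmetry, that $P$ avoids $A$. Let $u$ be the last vertex of $S_0$. Since $w\notin A$, the walk $\pi^*[u,w]\,P\,\pi^*[w',t]$ avoids $A$. It contains a $u$–$t$ path, and prefixing $S_0$ gives an $s$–$t$ path. This path has profit at least $c(\pi^*)/16$ and length at most $\ell(\pi^*)-(\tau(w')-\tau(w))+\ell(P)$. Now (2) gives (4).

*Case 1: $\ell(S_1)\le9$ or $\ell(S_3)\le9$.* Let $K$ be such a part, with ends $a,b$, and put

$$W=\{w\in V(\pi^*):|\tau(w)-\tau(a)|\le13\}.$$

Then $V(K)\subseteq W$, and $|W|\le26\kappa$ by (3). Suppose that an $a$–$b$ path $P$ of length at most 9 meets $V(\pi^*)\setminus V(K)$, and let $w$ be its first vertex in this set. The set contains both $A$ and $B$, which are disjoint, so $P[a,w]$ avoids one of them. By (4), $|\tau(w)-\tau(a)|\le13$. Thus $w\in W\setminus V(K)$, and (ii) holds.

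*Case 2: $\ell(S_1)>9$ and $\ell(S_3)>9$.* Let $\sigma=\ell(S_2)/2$. Subdivide an edge $xy$ of $S_2$ by a vertex $o$ that is at distance $\sigma$ along $S_2$ from both ends of $S_2$. This changes neither the $s$–$t$ paths nor their values, so (4) remains valid. Put $f(w)=\operatorname{dist}(o,w)$ for all vertices, and $g(w)=|\tau(w)-\tau(o)|$ on $\pi^*$. For $w\in V(\pi^*)$ we claim that

$$\min\{g(w),\sigma+9\}-4\ \le\ f(w)\ \le\ g(w).\tag{5}$$

The upper bound is immediate. For the lower bound, follow a shortest path from $o$ to $w$, stopping early if it reaches $A\cup B$. Inequality (4) applies to the part traversed, and $g>\sigma+9$ on $A\cup B$.

Traverse either half of $\pi^*$ from $o$ up to its last vertex $w$ with $g(w)<\sigma+9$. The increases and decreases of $f$ along the way add up to at most $g(w)$, while by (5) their difference is at least $g(w)-4$. Hence the decreases add up to at most 2. Over both halves, the intervals $[f(v'),f(v))$ belonging to these decreasing steps $(v,v')$ have total measure at most 4. Choose $R\in[\sigma,\sigma+5)$ outside all of them.

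By (5), vertices with $g\ge\sigma+9$ have $f>R$. It follows that neither half of $\pi^*$ returns to $\{f\le R\}$ after leaving it. Let $U=\{v\in V:f(v)\le R\}$, which is the union of a ball about $x$ and a ball about $y$. Then $\pi^*$ meets $U$ in a single subpath $K$. By (5), $K$ contains $S_2$ and is disjoint from $S_0$. In particular, $K$ is heavy.

Replacing $K$ by a shortest path in $G[U]$ with the same ends gives an $s$–$t$ path that contains $S_0$. By (2), this replacement saves length at most 4. Thus (iii) holds. □

Algorithm 1 generates candidates for each of the three cases.

---

**Algorithm 1** Exact algorithm for undirected graphs

**Input:** $G=(V,E)$, $s$, $t$, $c$, $p$

1. Let $\mathcal K$ be the set of all paths with one edge.
2. For each union $U$ of two balls and all distinct $a,b\in U$, add to $\mathcal K$ the $a$–$b$ paths listed by Proposition 3 for $G[U]$ with $\Delta=4$.
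3. For each coloring in a $26\kappa$-perfect family and each set of colors, let $U$ be the set of vertices with these colors. For all distinct $a,b\in U$, add to $\mathcal K$ the $a$–$b$ paths listed by Lemma 1(i) for $G[U]$ with $k=9\kappa$.
4. Complete each $K\in\mathcal K$ with $\Delta=4$.

**Output:** the best $s$–$t$ path obtained.

---

The next proposition establishes the correctness of this algorithm and of a randomized variant.

**Proposition 5.** *In undirected graphs, Algorithm 1 solves problem* (1) *in time $2^{O(\kappa)}\operatorname{poly}(N)$. Rounded undirected instances can be solved with high probability in time $(2\kappa_+)^{O(\kappa_+)}\operatorname{poly}(n)$.*

*Proof.* Let $K$ be given by Proposition 4. We claim that $\mathcal K$ contains a path $K'$ with the same ends that dominates $K$ and avoids $V(\pi^*)\setminus V(K)$.

In case (i) it is added in step 1, and in case (iii) it is added in step 2. In case (ii), some coloring is injective on $W$. Selecting the colors of $V(K)$ gives a set $U$ with $U\cap W=V(K)$. By (3), $K$ has at most $9\kappa$ vertices, so step 3 lists a path $K'$ of $G[U]$ that dominates it. This path has length at most 9 and avoids $W\setminus V(K)$, which proves the claim.

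Replacing $K$ by $K'$ gives an $s$–$t$ path that dominates $\pi^*$. It is therefore optimal and has the same profit as $\pi^*$, and $K'$ is a heavy subpath of it. By Corollary 1, step 4 finds an optimal path. There are $O(n^4)$ unions of two balls, and $2^{O(\kappa)}\log n$ sets $U$ in step 3. The running time follows from Lemma 1 and Proposition 3.

For the second assertion, use the randomized form of Proposition 3, omit step 3, and take $\Delta=\lceil\log(144\kappa_+)\rceil$ in step 4. Cases (i) and (iii) are handled as before. In case (ii), $K$ has at most $9\kappa_+$ profitable edges. One of them has profit at least $c(\pi^*)/(144\kappa_+)$, and Corollary 1 applies to this edge. Lemma 1(ii) is called polynomially many times, so all calls succeed with high probability. □

## 5 Directed Graphs

Now let $G$ be a digraph with $\rho<\infty$. We extend paths forward from $s$ and show that only a few vertices of each partial path need to be remembered. Put

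$$D=\lceil2\log\rho\rceil+3,\qquad k=(D+1)\kappa.$$

For $\lambda\ge D$ we have $\rho\le2^{(\lambda-3)/2}$ and $\lambda+2<7\cdot2^{(\lambda-3)/2}$. Hence

$$(\lambda+2)\rho<7\cdot2^{\lambda-3}\le2^\lambda-1.\tag{6}$$

The *boundary* $\partial P$ of an $s$–$x$ path $P$ consists of its last $D\kappa$ vertices and its first $\kappa$ vertices in the strong component of $x$. If there are fewer such vertices, all are taken. Thus $|\partial P|\le k$.

**Lemma 3.** *For each vertex $x$ of an optimal path $\pi^*$ there is a set $W_x$ of at most $k$ vertices, all following $x$ on $\pi^*$, with the following property. If an $s$–$x$ path $P$ dominates $\pi^*[s,x]$ and $\partial P\cap W_x=\emptyset$, then $P$ meets $\pi^*[x,t]$ only in $x$.*

*Proof.* Let $S=\pi^*[x,t]$, and let $\Gamma$ be the strong component of $x$. Let $W_x$ consist of the first $D\kappa$ vertices of $S$ and the last $\kappa$ vertices of $S$ in $\Gamma$, with $x$ removed.

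Suppose that $P$ dominates $\pi^*[s,x]$ and that its first vertex $w$ on $S$ is not $x$. We show that $w\in\partial P\cap W_x$. The walk $PS$ splits into the path $\pi=P[s,w]S[w,t]$ and the closed walk $\Lambda=P[w,x]S[x,w]$, which lies in $\Gamma$. Let $\lambda=\ell(\Lambda)$. If $\lambda\le D$, then $w\in\partial P\cap W_x$ by (3).

Suppose that $\lambda>D$. By optimality and domination,

$$c(\pi)2^{-\ell(\pi)}\le z^*\le\bigl(c(\pi)+c(\Lambda)\bigr)2^{-\ell(\pi)-\lambda}.$$

Let $c_\Gamma$ be the least arc profit in $\Gamma$. Applying (3) to the two paths that form $\Lambda$ shows that it has at most $(\lambda+2)\kappa$ arcs. Therefore

$$(2^\lambda-1)\,c(\pi)\le c(\Lambda)\le(\lambda+2)\kappa\rho\,c_\Gamma.$$

If $c_\Gamma=0$, then $c(\pi)=c(\Lambda)=0$, contrary to $z^*>0$. So $c_\Gamma>0$, and (6) gives $c(\pi)<\kappa c_\Gamma$. Thus $\pi$ has fewer than $\kappa$ arcs in $\Gamma$. A path meets a strong component in consecutive vertices. Hence $w$ is among the first $\kappa$ vertices of $P$ in $\Gamma$ and among the last $\kappa$ vertices of $S$ in $\Gamma$. □

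Storing one path for each boundary would take time $n^{O(k)}$. We use representative families instead, which Fluschnik et al. (2024) also applied to moving windows on a path. The next lemma is the standard construction (Lovász, 1977; Fomin et al., 2016), stated for two criteria.

**Lemma 4.** *From a list $\mathcal L$ of paths one can select, in time $2^{O(k)}\operatorname{poly}(|\mathcal L|)$, at most $4^kN$ paths with the following property. Whenever $P\in\mathcal L$, $|W|\le k$ and $\partial P\cap W=\emptyset$, some selected path $P'$ dominates $P$ and has $\partial P'\cap W=\emptyset$.*

*Proof.* Group the paths by profit or by length, whichever gives fewer groups. There are at most $N$ groups. Sort each so that earlier paths dominate later ones.

Pad the boundaries and the sets $W$ to size $k$, using two disjoint pools of $k$ dummy elements. Assign to the $n+2k$ elements Vandermonde vectors in $\mathbb F^{2k}$ with distinct nodes, where $\mathbb F$ is a sufficiently large prime field. The determinant of the vectors of $\partial P$ and $W$ is nonzero exactly when these sets are disjoint. By Laplace expansion it is a linear function of the vector $\phi(P)$ of the $\binom{2k}{k}\le4^k$ maximal minors belonging to $\partial P$.

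In each group, select $P$ if $\phi(P)$ is outside the span of the earlier vectors. Every $\phi(P)$ is then a combination of vectors of selected paths that dominate $P$. A linear function that is nonzero on $\phi(P)$ is nonzero on one of these. □

Together the two lemmas give an exact algorithm.

**Proposition 6.** *In digraphs with $\rho<\infty$, problem* (1) *can be solved in time $(2\rho)^{O(\kappa)}\operatorname{poly}(N)$.*

*Proof.* For $i=0,\dots,n-1$ and $x\in V$, maintain a list $\mathcal L_i(x)$ of $s$–$x$ paths with $i$ arcs, starting with the trivial path at $s$. To form the lists for $i+1$, extend each listed path by one arc in all ways that keep it simple, and apply Lemma 4 at each end vertex. Return the best path listed at $t$. The running time follows from $k=O(\kappa\log(2\rho))$.

Let $x_0,x_1,\dots$ be the vertices of $\pi^*$. We show by induction that $\mathcal L_i(x_i)$ contains a path that dominates $\pi^*[s,x_i]$ and avoids all later vertices of $\pi^*$. This is clear for $i=0$. Extending such a path by the next arc of $\pi^*$ gives a path that dominates $\pi^*[s,x_{i+1}]$ and avoids $W_{x_{i+1}}$. Lemma 4 retains a dominating path whose boundary avoids $W_{x_{i+1}}$. By Lemma 3, this path avoids all later vertices. At $t$ we obtain a path that dominates $\pi^*$. □

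## 6 Approximation Schemes

It remains to make $N$ small. We scale profits and round probabilities as Goldberg and Poss (2020) do, taking care that the parameters stay bounded. Let $0<\epsilon<1$, and put $\rho=1$ in the undirected case.

**Profit scaling.** For each positive value $C$ of an edge profit, let

$$\eta=\frac{\epsilon C}{n\rho},\qquad \hat c_e=\left\lfloor\frac{\min\{c_e,C\}}{\eta}\right\rfloor.$$

In a digraph, if some arc inside a strong component has $\hat c_e=0$, reset $\hat c$ to zero on all arcs inside that component.

**Lemma 5.** *Each scaled instance has $\eta\hat c\le c$ and $N\le1+mn\rho/\epsilon$. Scaling does not increase $\kappa$ or $\kappa_+$, and in digraphs it at most doubles $\rho$. If $C$ is the largest edge profit on $\pi^*$, then $\eta\hat c(\pi^*)\ge(1-\epsilon)c(\pi^*)$.*

*Proof.* The statements about $\eta\hat c$, $N$, $\kappa$ and $\kappa_+$ follow from the definitions. Capping the profits at $C$ does not increase $\rho$. Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$, rounding at most doubles the ratio in a component that is not reset.

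In a reset component all capped profits are below $\rho\eta$. Thus every edge loses at most $\rho\eta=\epsilon C/n$ of its capped profit. If $C$ is the largest profit on $\pi^*$, then capping does not affect this path, and its total loss is at most $\epsilon C\le\epsilon c(\pi^*)$. □

Suppose that we solve every scaled instance exactly and return the solution that is best for the original data. For the value of $C$ in Lemma 5, the solution $\hat\pi$ satisfies

$$z(\hat\pi)\ge\eta\hat c(\hat\pi)2^{-\ell(\hat\pi)}\ge\eta\hat c(\pi^*)2^{-\ell(\pi^*)}\ge(1-\epsilon)z^*.\tag{7}$$

This gives our main result.

**Theorem 1.** *In undirected graphs, a path of value at least $(1-\epsilon)z^*$ can be found deterministically in time $2^{O(\kappa)}\operatorname{poly}(1/\epsilon)$. If $p_e\le1-\delta$ for all edges, this time is $2^{O(1/\delta)}\operatorname{poly}(1/\epsilon)$.*

*Proof.* Apply Algorithm 1 to the at most $m$ scaled instances, and use Proposition 5, Lemma 5 and (7). □

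**Probability rounding.** Rounding the lengths as well allows us to drop all assumptions on edges without profit.

**Theorem 2.** *In undirected graphs, a path of value at least $(1-\epsilon)z^*$ can be found with probability at least $2/3$ in time $(2\kappa_+)^{O(\kappa_+)}\operatorname{poly}(1/\epsilon)$. If $p_e\le1-\delta$ for all profitable edges, this time is $(2/\delta)^{O(1/\delta)}\operatorname{poly}(1/\epsilon)$.*

*Proof.* In each scaled instance replace $\ell_e$ by $\hat\ell_e=\lceil q\ell_e\rceil/q$, where $q=\lceil n/\epsilon\rceil$. This does not increase $\kappa_+$. Since $\ell_e$ is at most the encoding length of $p_e$, the result is a rounded instance of size $\operatorname{poly}(1/\epsilon)$. Solve it by the randomized algorithm of Proposition 5.

Every path has $\ell(\pi)\le\hat\ell(\pi)\le\ell(\pi)+\epsilon$. The argument of (7) therefore gives a value of at least $2^{-\epsilon}(1-\epsilon)z^*\ge(1-2\epsilon)z^*$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

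The last theorem concerns digraphs.

**Theorem 3.** *In digraphs with $\rho<\infty$, a path of value at least $(1-\epsilon)z^*$ can be found deterministically in time $(2\rho)^{O(\kappa)}\operatorname{poly}(1/\epsilon)$. If $p_e\le1-\delta$ for all arcs inside strong components, this time is $(2\rho)^{O(1/\delta)}\operatorname{poly}(1/\epsilon)$.*

*Proof.* Apply Proposition 6 to the scaled instances, and use Lemma 5 and (7). The factor $\rho$ in the bound on $N$ is absorbed because $\kappa\ge1$. □

**Discussion.** Theorem 1 gives an FPTAS in undirected graphs whenever all failure probabilities are $\Omega(1/\log n)$. By Proposition 1(iii), this order cannot be lowered under ETH. By Proposition 1(i), the FPTAS cannot be replaced by an exact polynomial algorithm unless $\mathcal P=\mathcal{NP}$.

When all edges have the same probability $p<1$, we have $N\le m+1$. Proposition 5 then solves the undirected problem exactly, for arbitrary nonnegative profits, in time $2^{O(1/(1-p))}\operatorname{poly}(n)$. That problem is thus polynomial for every fixed $p<1$ and strongly $\mathcal{NP}$-hard at $p=1$.

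In digraphs with fixed $\delta$, Theorem 3 gives an FPTAS whenever $\rho$ is polynomially bounded. By Proposition 2(ii), under ETH the degree of the dependence on $\rho$ must grow linearly with $\kappa$.

## 7 Conclusion

We showed that the all-or-nothing path problem has an FPTAS in every undirected network whose failure probabilities are $\Omega(1/\log n)$, and that this condition is of the right order under ETH. In digraphs a restriction on the profits is needed as well, and we determined the order of the resulting exponent. The results are theoretical: we have not optimized the constants or tested the algorithms.

One gap remains. When only the profitable edges are assumed to be unreliable, our randomized scheme has exponent $O(\kappa_+\log(2\kappa_+))$, while the proof of Proposition 1 gives $\Omega(\kappa_+)$ under the randomized form of ETH. We do not know whether the logarithmic factor or the randomization can be removed.
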